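# A Short Proof of the Maximal Exploitation Theorem for Multi-Party Machine Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

When competitors train a model together, each may want to hold back part of its data. Chen, Liu, Shen, Shen, Tang and Yang proposed to charge every party its entire gain from participation, computed as if its report were true. Their main theorem states that, for quasi-monotone valuations, this *maximal exploitation payment* is truthful and is the largest individually rational payment.

In this paper, we derive the theorem from one identity, which shows that a fixed report is worth weakly less to an agent who owns more data. The proof needs neither a normalization of the allocation rule nor a case analysis. The same viewpoint gives a mechanism that is optimal across allocation rules, and a converse to the theorem.

## 1 Introduction

Multi-party machine learning lets several data owners obtain better models than they could train separately. If the owners also compete, contributing data has a cost, since it improves the models of rivals. An owner may then submit only part of his data, ignore the model he receives, and serve his customers with one trained on everything he has.

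Chen et al. [2] formulate this as a mechanism design problem in which valuations are interdependent and types can only be under-reported. Their main result [2, Theorem 1] is that, under quasi-monotone valuations, the platform can take each agent's whole gain from participation and still elicit all of his data. Their proof of truthfulness first reduces to allocation rules that never return a model worse than the agent's reported one. It then splits into two cases, according to the model that a lying agent uses, and expands and compares three utilities.

That argument fixes the true type and varies the report. We fix the report and vary the true type. An agent who reports $r$ pays what this report is worth to type $r$. Any other agent who can make the report has a better model of his own, so it is worth no more to him. This is the whole proof of truthfulness.

Our contributions are as follows.

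- We prove the theorem of Chen et al. in a few lines, directly from the definitions and for every allocation rule (Theorem 1).
- Their revenue bound compares payments for a given allocation rule. We show that this qualification is needed, and deduce which mechanism is optimal when the allocation rule may also vary (Corollary 1).
- We show that quasi-monotone valuations are the only ones for which the payment is truthful under every allocation rule (Theorem 2).

### 1.1 Related Works

The model, the payment rule and Theorem 1 are due to Chen et al. [2]. Theirs is the only earlier proof we know. We compare with the arXiv text, and have not seen the later version titled *A mechanism design approach for multi-party machine learning*. Our one-line argument for the revenue bound is the same as theirs, and the externality terms also cancel in their computation. Our simplification concerns truthfulness, which takes up nearly all of their proof.

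Type-dependent sets of reports go back to Green and Laffont [4]. Celik [1] and Krähmer and Strausz [7] study agents who can lie in one direction only. Colin-Mourre, Garrido-Lucero and Loiseau [3] impose this restriction on competing firms and design strategyproof data-sharing contracts without payments.

Measuring utility relative to a type-dependent outside option is standard in screening; see Lewis and Sappington [8] and Jullien [6]. It is also a familiar principle that the full surplus can be extracted when no imitator values an offer more than the type it is meant for. Skënderaj [9, Section 4.1], for instance, uses it for selling data to a buyer who already owns some. Our proof verifies this condition in the model of [2]. The idea of threatening a non-participant with his worst externality, used in Corollary 1, is from Jehiel, Moldovanu and Stacchetti [5]. No result from these papers is needed below.

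## 2 Preliminaries

This section recalls the model of [2], which has one platform and $n$ agents.

### 2.1 Valid Data Size (Type)

The type $t_i\in\mathbb R_+$ of agent $i$ is the amount of valid data he owns. We write $t=(t_i,t_{-i})$ for the type profile.

**Assumption 1.** Data of size $s$ yields a model of quality $Q(s)$, where $Q:\mathbb R_+\to[0,1]$ is strictly increasing and $Q(0)=0$.

**Assumption 2.** Agent $i$ either reports some $r_i\in[0,t_i]$ or stays out, which is written $r_i=\emptyset$.

### 2.2 Mechanism

**Definition 1 (Mechanism).** A mechanism $(x,p)$ maps each report profile $r$ to model qualities $x(r)\in\mathbb R^n$ and payments $p(r)\in\mathbb R^n$, with $x_i(r)=p_i(r)=0$ whenever $r_i=\emptyset$.

**Definition 2 (Valuation).** Given an allocation $y$ and true types $t$, agent $j$ uses a model of quality
$$q_j=\max\{y_j,Q(t_j)\}.$$
The valuation of agent $i$ is a function of these qualities, $v_i(y,t)=V_i(q_1,\dots,q_n)$. His utility under the reports $r$ is
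$$u_i(r;t)=v_i(x(r),t)-p_i(r).$$

**Definition 3 (Incentive Compatibility).** A mechanism is IC if $u_i(t;t)\ge u_i((r_i,t_{-i});t)$ for all $i$, $t$ and $r_i\in[0,t_i]$.

**Definition 4 (Individual Rationality).** A mechanism is IR if $u_i(t;t)\ge u_i((\emptyset,t_{-i});t)$ for all $i$ and $t$.

As in [2], both conditions take the other agents to be truthful. The *revenue* at $t$ is $\sum_i p_i(t)$, and the *welfare* of an allocation $y$ at $t$ is $\sum_i v_i(y,t)$.

## 3 Quasi-monotone Externality Setting

**Definition 5 (Quasi-Monotone Valuation).** The valuation of agent $i$ is quasi-monotone if
$$V_i(q)=F_i(q_i)+\theta_i(q_{-i})$$
with $F_i$ nondecreasing and $\theta_i$ arbitrary.

**Definition 6 (Maximal Exploitation Payment).** The MEP of an allocation rule $x$ is
$$p_i(r)=v_i(x(r),r)-v_i(x(\emptyset,r_{-i}),r),\qquad r\in\mathbb R_+^n.$$

What a participant pays when someone else stays out does not enter IC, IR or revenue, so we leave it unspecified.

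**Theorem 1 (Chen et al. [2]).** *Let the valuations be quasi-monotone, let $x$ be any allocation rule, and let $p$ be its MEP. Then $(x,p)$ is IC and IR. Every IR mechanism $(x,p')$ has $p_i'(t)\le p_i(t)$ for all $i$ and $t$, so the MEP maximizes revenue at every type profile.*

*Proof.* Fix $i$ and the truthful reports $t_{-i}$, and drop $t_{-i}$ from the notation. Let
$$g(r,s)=v_i(x(r),s)-v_i(x(\emptyset),s)$$
be what type $s$ gains, before paying, by reporting $r$ instead of staying out. By definition, the MEP is $p_i(r)=g(r,r)$.

The agent's own term is $\max\{F_i(x_i(r)),F_i(Q(s))\}$ if he reports $r$, and $F_i(Q(s))$ if he stays out. Therefore
$$g(r,s)=\max\{F_i(x_i(r))-F_i(Q(s)),\,0\}+c(r),\tag{1}$$
where $c(r)$ is the difference of the two $\theta_i$ terms. It does not depend on $s$, because the other agents' models do not. So $g(r,s)$ is nonincreasing in $s$.

Relative to staying out, a report $r\le t_i$ thus gives type $t_i$ the utility
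$$g(r,t_i)-g(r,r)\le 0,$$
with equality at $r=t_i$. This proves IC and IR. Finally, IR for $(x,p')$ says precisely that $p_i'(t_i)\le g(t_i,t_i)=p_i(t_i)$. ∎

The proof of the main theorem is now complete, and the rest of the paper concerns its scope.

The statement in [2] speaks of maximal revenue "among all IR mechanisms". The argument given there, like ours, keeps the allocation rule fixed. The next example shows that an arbitrary MEP mechanism need not beat mechanisms with other allocation rules, even if it always maximizes welfare.

**Example 1.** Take three agents with $V_i(q)=q_1+q_2+q_3$ and $t=(1,1,1)$. Suppose that every participant always receives the model trained on all reported data. Then the MEP revenue is $9Q(3)-3Q(1)-6Q(2)$. Now change the rule so that nobody receives a model when someone stays out. The MEP revenue becomes $9Q(3)-9Q(1)$, which is strictly larger.

Theorem 1 nevertheless identifies the optimum over all allocation rules. For each report profile $r$, let $X(r)$ be the nonempty set of allocations that the platform can deliver, each giving $0$ to absent agents. Call a mechanism *feasible* if $x(r)\in X(r)$ for all $r$. Define a rule $x^*$ as follows.

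- If everyone participates, $x^*(t)$ maximizes the welfare at $t$ over $X(t)$.
- If only agent $i$ stays out, $x^*(\emptyset,t_{-i})$ minimizes $\theta_i\big((\max\{z_j,Q(t_j)\})_{j\ne i}\big)$ over $z\in X(\emptyset,t_{-i})$. This requires no knowledge of $t_i$.
- At all other profiles, $x^*$ is any feasible allocation.

The two extrema are attained if, for example, the sets $X(r)$ are compact and the functions $F_i,\theta_i$ are continuous.

**Corollary 1.** *Let the valuations be quasi-monotone, and suppose these extrema are attained. Then $x^*$ with its MEP is IC, IR and welfare-maximizing. At every type profile, its revenue is at least that of every feasible IR mechanism.*

*Proof.* Theorem 1 gives IC and IR. It also bounds the revenue of any IR mechanism $(x,p')$ at $t$ by
$$\sum_i v_i(x(t),t)-\sum_i v_i(x(\emptyset,t_{-i}),t),$$
with equality for the MEP. Among feasible rules, $x^*$ maximizes the first sum. The $i$-th term of the second sum is $F_i(Q(t_i))$ plus the quantity that $x^*(\emptyset,t_{-i})$ minimizes. ∎

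The truthfulness in Theorem 1 cannot be strengthened to dominant strategies.

**Example 2.** Take two agents with $V_i(q)=q_1+q_2$ and $t=(1,1)$, and give every participant the model trained on all reported data. Suppose agent 2 reports $0$. Whichever $r\in[0,1]$ agent 1 reports, both agents end up using quality $Q(1)$, while the MEP of agent 1 is $2Q(r)-Q(r)=Q(r)$. He therefore strictly prefers reporting $0$ to reporting $1$.

## 4 General Externality Setting

We now let the functions $V_i$ be arbitrary, and show that Theorem 1 covers the largest possible class of valuations. In this section all qualities lie in $A=Q(\mathbb R_+)$, the set of qualities that some dataset attains. As in Theorem 1, allocation rules are not subject to feasibility constraints.

**Theorem 2 (Necessary and Sufficient Condition).** *The MEP is IC for every allocation rule with values in $A^n$ if and only if every $V_i$ is quasi-monotone on $A^n$.*

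*Proof.* For sufficiency, the proof of Theorem 1 applies unchanged, since it then involves only qualities in $A$.

For necessity, fix $i$ and take $t_{-i}=0$, so that the other agents use exactly the qualities allocated to them. List agent $i$'s coordinate first, and define $g$ as before. For any valuation, IC of the MEP gives
$$g(r,s)\le g(r,r)\qquad\text{whenever }r\le s.\tag{2}$$

Given $a,b\in A^{n-1}$, choose a rule with $x(0)=(0,a)$ and $x(\emptyset)=(0,b)$. Then (2) with $r=0$ reads
$$V_i(Q(s),a)-V_i(Q(s),b)\le V_i(0,a)-V_i(0,b).$$
Exchanging $a$ and $b$ shows that equality holds. Taking $b=0$, we get $V_i(q_i,a)=F_i(q_i)+\theta_i(a)$ on $A^n$, where
$$F_i(q_i)=V_i(q_i,0),\qquad \theta_i(a)=V_i(0,a)-V_i(0,0).$$

Next, given $r<s$, choose a rule with $x(r)=(Q(s),0)$ and $x(\emptyset)=(0,0)$. Then (2) reads $0\le F_i(Q(s))-F_i(Q(r))$, so $F_i$ is nondecreasing on $A$. ∎
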